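# Pure Equilibria and the Helly Property: A Dichotomy for Graph-Based Pursuit-Evasion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic programming (DP) oracle of Equilibrium Policy Generalization solves a simultaneous-move pursuit-evasion game (PEG), provided that the game has a pure-strategy Nash equilibrium. This paper asks which graphs support that hypothesis. Under adjacency capture, we prove that a pure equilibrium exists for every set of exits if and only if the graph is Helly, meaning that pairwise intersecting balls have a common node. The same class arises without exits if pure equilibria must exist for all team sizes and survive the addition of dead ends. On a Helly graph with edge set $E$, the Nash value has a closed form, and $m$ pursuers play an exact equilibrium without coordination in $\mathcal O(m|E|)$ time per step. On any other graph, adding dead ends can hold every deterministic strategy of a sufficiently large team to an arbitrarily small fraction of the Nash value. We also prove a rigidity theorem for a fixed graph and team: if pure equilibria exist at every capture radius from some value on, then the DP table equals our closed form.

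## 1 Introduction

Graph-based PEGs model a team of pursuers chasing an evader through a street network. Lu et al. [1] train cross-graph policies for these games against an equilibrium oracle. For $m$ pursuers on $n$ nodes, the oracle fills a DP table with $n^{m+1}$ entries. They prove that the resulting policies form a Nash equilibrium *if a pure-strategy equilibrium exists*, and they mention trees as an example. Later work shows that the DP pursuers are optimal against an evader who sees their moves in advance [2], and approximates large games by combining solutions for small sub-teams [3].

Two issues remain. First, the scope of the hypothesis is unknown. Simultaneous play can require randomization, and the equality of the simultaneous and classical cop numbers [4] does not say when deterministic play is optimal. Second, even when the hypothesis holds, the table is exponential in the team size. This leads to the following question:

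*Which graphs have pure pursuit-evasion equilibria, and is the DP table needed on them?*

For a single graph and team size, deciding existence is NP-hard (Proposition 1). We obtain exact answers by asking that existence survive a change of exits, of the map, or of the capture condition. Our contributions are as follows.

- We characterize Helly graphs by the existence of pure equilibria, both with and without exits. On any other graph, dead ends can make the loss from deterministic pursuit arbitrarily large (Theorem 2).
- We solve the game in closed form for every team size and exit set whenever the capture radius is at least a polynomial-time computable number $\rho(G)$ (Theorem 1). This number is $1$ exactly for Helly graphs, and it is $2$ for square grids.
- We show that pure equilibria which persist as the radius grows must have this closed-form value (Theorem 3). The threshold $\rho(G)$ is exact when dead ends may be added (Corollary 1).

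The closest earlier result is due to González Hermosillo de la Maza and Mohar [5]. In the turn-based game, they show that a graph can be guarded by one cop inside every graph containing it isometrically if and only if it is Helly. Our pursuer uses the Helly property much as their "wide shadow" does. Their converse builds a larger graph that supplies the missing common point of a family of balls. Exits and dead ends cannot supply such a point, so our converse must find the obstruction inside the given graph.

## 2 Preliminaries

### 2.1 Graph-Based Pursuit-Evasion Game

**Graphs.** Let $G=\langle\mathcal V,E\rangle$ be a connected undirected graph with $n\ge2$ nodes and distance $d$. Write $B_k(v)=\{u:d(u,v)\le k\}$, $N[v]=B_1(v)$ and $N(v)=N[v]\setminus\{v\}$.

The graph is *Helly* if every family of pairwise intersecting balls has a common node. Examples include trees, interval graphs and rectangular eight-neighbor grids. Every graph embeds isometrically in a Helly graph (see [6, 7]).

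A *dead-end extension* of $G$ is obtained by attaching zero or more pendant paths to its nodes. The cop number $c(G)$ is the least number of pursuers who can force adjacency to the evader from every position. It is at most $3$ for planar graphs [8].

**Game rules.** A state is $s=(P,e)$, where $P=(p_1,\dots,p_m)$ lists the pursuers' nodes and $e$ is the evader's node. In each step, all agents move simultaneously within their closed neighborhoods.

Fix a *capture radius* $r\ge1$, a *quorum* $1\le q\le m$, and a possibly empty set $X$ of exits. Let $d_q(P,v)$ be the $q$-th smallest of the distances $d(p_i,v)$. The evader is *captured* when $d_q(P,e)\le r$. It *escapes* when it is in $X$ and is not captured. For a discount factor $\gamma\in(0,1)$, the pursuers receive $\gamma^T$ for capture at step $T$, $-\gamma^T$ for escape at step $T$, and $0$ for infinite play.

The main no-exit experiments of [1] use $r=1$ with $(m,q)=(2,1)$ or $(6,3)$, and the large-map tests use $r=2$. The multi-exit experiments there require overlap ($r=0$), which we do not treat.

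### 2.2 Nash Equilibrium and Informed Play

**Nash equilibrium.** The game has a value $V^*(s)$ at every state [9]. As in [1], a *pure equilibrium* is a pair of deterministic stationary policies that is a saddle point at all states. Allowing history-dependent deviations does not change this notion, because a player facing a stationary policy solves a discounted Markov decision process.

**Informed players.** A player is *informed* if it sees the opponent's current move before choosing its own. A deterministic opponent can be predicted, so any informed strategy can be played against it. This gives the following test.

**Fact 1.** *If, from some state, informed pursuers guarantee payoff at least $a$ and an informed evader guarantees payoff at most $b<a$, then there is no pure equilibrium.*

In the no-exit game, let $D_r(s)$ be the least number of steps in which the pursuers can force capture of an informed evader, or $\infty$ if they cannot. This is the DP table of [1] (see [2]). The best guarantee of a deterministic pursuer strategy is $\gamma^{D_r(s)}$.

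## 3 Existence of Pure Equilibria

Section 3.1 constructs an equilibrium from a condition on single moves. Section 3.2 shows that the condition is necessary under adjacency capture when exits or dead ends vary. Section 3.3 lets the capture radius vary. Proofs are given in Appendix A.

### 3.1 Closed-Form Equilibrium from Dominant Moves

Call a node *safe* at $s=(P,e)$ if it belongs to
$$Z(s)=\{v:\ d_q(P,v)>d(e,v)+r\}.$$
This is a discrete version of Isaacs' dominance region [10]; see [11] for recent work in continuous domains. Define
$$H_r(s)=\max_{v\in Z(s)}\big(d_q(P,v)-r\big),\qquad K(s)=\min_{x\in Z(s)\cap X}d(e,x),$$
with $H_r(s)=0$ if $Z(s)$ is empty, and set
$$U(s)=\begin{cases}-\gamma^{K(s)}&\text{if some exit is safe},\\ \gamma^{H_r(s)}&\text{otherwise.}\end{cases}$$

The evader policy $\nu$ takes one step along a shortest path to a nearest safe exit. If no exit is safe, it steps toward a safe node attaining $H_r(s)$, and stays put if it is already at that node.

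For a single pursuer at $p$, call a move $p'\in N[p]$ *$r$-dominant* for $(p,e)$ if
$$d(p',v)\le\max\{d(p,v)-1,\ d(e,v)+r-1\}\quad\text{for all }v\in\mathcal V.\tag{1}$$
If $d(p,e)\le r$, then stepping toward $e$ (or staying, if $p=e$) is $r$-dominant. Hence there is a least $r\ge1$ for which every pair has an $r$-dominant move. We call it the *critical radius* $\rho(G)$. Direct enumeration computes it in $\mathcal O(n^2|E|)$ time.

For $r\ge\rho(G)$, let $\mu$ be the policy in which each pursuer makes an $r$-dominant move and ignores its teammates.

**Theorem 1 (Closed-form equilibrium).** *Let $m,q,X,\gamma$ be arbitrary.*

1. *On every graph, $\nu$ guarantees payoff at most $U(s)$. In particular, $D_r\ge H_r$.*
2. *If $r\ge\rho(G)$, then $(\mu,\nu)$ is a pure equilibrium and $V^*=U$. Moreover, along every evader walk, $\mu$ captures as early as any team that knows the whole walk in advance.*

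Thus the value is a single maximum or minimum over the shortest path distance features used in [1]. Splitting the team into groups loses nothing, even for groups of size one.

The next lemma identifies the case $\rho(G)=1$. Its equivalences are variants of the characterizations of Helly graphs by Bandelt and Pesch [12] and by Dragan (see [6]). We include a proof because it yields an algorithm.

For $u\ne w$ and $k=d(u,w)$, a *parent* of $w$ toward $u$ is a node $z\in B_{k-1}(u)$ with $N[w]\cap B_k(u)\subseteq N[z]$.

**Lemma 1 (Dominant moves in Helly graphs).** *The following are equivalent: (a) $G$ is Helly; (b) every node has a parent toward every other node; (c) $\rho(G)=1$. When they hold, Algorithm 1 finds a $1$-dominant move in $\mathcal O(|E|)$ time. For every graph $G$, each dead-end extension $G'$ satisfies $\rho(G')\le\rho(G)$.*

> **Algorithm 1: Equilibrium move of one pursuer in a Helly graph**
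>
> **Input:** graph $G$, pursuer node $p$, evader node $e$
>
> 1. Run breadth-first search from $p$ and set $w\gets e$.
> 2. While $d(p,w)\ge2$, replace $w$ by a parent of $w$ toward $p$.
>
> **Output:** the next pursuer node $w$

The output is the first step of a shortest path to the evader. On Helly graphs, the shortest path baseline of [1] therefore becomes an exact equilibrium policy once its ties are broken in this way.

### 3.2 Dichotomy under Adjacency Capture

**Theorem 2 (Helly dichotomy).** *Let $r=1$ and fix $\gamma\in(0,1)$.*

1. *If $G$ is Helly, then so is every dead-end extension. On a Helly graph, a pure equilibrium exists for all $m,q,X$, and the value and equilibrium moves at a state can be computed in $\mathcal O(m|E|)$ time.*
2. *If $G$ is not Helly, then for some exit set the one-pursuer game on $G$ has no pure equilibrium.*
3. *If $G$ is not Helly and $m\ge c(G)+q$, then for every $\varepsilon\in(0,1)$ the no-exit game on some dead-end extension has a state $s$ with*
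$$\gamma^{D_1(s)}\le\varepsilon V^*(s)\quad\text{and}\quad V^*(s)>0.$$
*In particular, that game has no pure equilibrium.*

For the setting $(m,q)=(6,3)$ of [1], parts 1 and 3 together cover every planar graph.

When the team is too small, a pure equilibrium can exist for a trivial reason. Against one pursuer on a $6$-cycle, the evader can always move to the node opposite the pursuer's current position, so every nonterminal state has value $0$. This also shows that a pure equilibrium does not imply guaranteed capture, contrary to a remark in [1].

The main step toward Theorem 2 turns an arbitrary failure of the Helly property into a position where one pursuer must guess the evader's move.

**Lemma 2 (Two obstructions).** *Let $m=q=r=1$, and suppose that $G$ is not Helly. Then there are a nonempty exit set $X$, a nonterminal state $(p,e)$, and an informed pursuer strategy preventing escape from this state, such that one of the following holds.*

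- **(A)** *We have $p\notin X$, and for every $p'\in N[p]$ some $x\in X$ satisfies $d(p',x)>d(e,x)$.*
- **(B)** *We have $X=\{p\}$, and the strategy captures within $2n$ steps. However, an informed evader starting from $(p,e)$ can avoid capture forever in the no-exit game.*

In case (A), the pursuer must guess which exit to cover. In case (B), it must guess in order to complete the capture.

### 3.3 Rigidity under Capture Radius Shift

We now keep the graph and the team fixed. The key observation is that seeing the evader's move is worth one unit of capture radius. Existence of pure equilibria at successive radii therefore lets the pursuers act as if they could see further and further ahead.

**Theorem 3 (Rigidity of pure equilibria).** *Fix $G,m,q,\gamma$ and $r_0\ge1$. The no-exit game has a pure equilibrium at every radius $r\ge r_0$ if and only if $D_r=H_r$ for every $r\ge r_0$.*

So whenever the hypothesis of [1] persists as the radius grows, any entry of the DP table can be found by $m+1$ breadth-first searches.

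**Corollary 1 (Exactness of the critical radius).** *Fix any $m,q,\gamma$ and $r_0\ge1$. The no-exit game has a pure equilibrium on every dead-end extension of $G$ at every radius $r\ge r_0$ if and only if $r_0\ge\rho(G)$.*

This condition is independent of the team and can be checked in polynomial time. A single instance behaves differently.

**Proposition 1 (Hardness for a single instance).** *Given $G$ and $m$, it is NP-hard to decide whether the no-exit game with $q=r=1$ has a pure equilibrium, even if $G$ has diameter two.*

## 4 Case Studies

### 4.1 Triangle-Free Street Graphs

A triangle-free graph is Helly only if it is a tree. To see this, take a cycle in a Helly graph and let $w$ be its farthest node from some fixed node $u$. A parent $z$ of $w$ is adjacent to $w$, and both cycle neighbors of $w$ lie in $N[z]$. One of them differs from $z$ and completes a triangle.

Parts 2 and 3 of Theorem 2 therefore apply to every triangle-free street graph that contains a cycle.

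### 4.2 Grid Map

Consider the four-neighbor $k\times k$ grid with $k\ge4$. The Grid Map of [1] has $k=10$.

**At radius one, the no-exit game has no pure equilibrium for any $(m,q)$.** Put the evader and $q-1$ pursuers at the corner $(1,1)$, one pursuer at $(2,2)$, and the others at $(k,k)$. Informed pursuers capture in one step.

An informed evader can always move to a node of the corner square at distance at least two from the pursuer who began at $(2,2)$. It survives until the distant pursuers approach, so $D_1(s)\ge2k-5>1$, and Fact 1 applies. A fair coin toss between $(1,2)$ and $(2,1)$ gives the pursuers at least $\gamma/2$, while deterministic pursuit guarantees at most $\gamma^{2k-5}$.

**At every radius $r\ge2$, the game has the closed-form equilibrium.** Each pursuer simply reduces its larger coordinate gap to the evader. To check (1), choose coordinates with $p=(0,0)$ and $e=(i,j)$, where $i\ge j\ge0$ and $i\ge1$. Then $p'=(1,0)$. For $v=(x,y)$ with $x\ge1$, we have $d(p',v)=d(p,v)-1$. For $x\le0$,
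$$d(e,v)=i+|x|+|y-j|\ge|x|+|y|=d(p',v)-1.$$
Thus $\rho(G)=2$, and this rule is optimal for every team size, quorum and exit set.

## 5 Conclusion

Under adjacency capture, the Helly property determines whether pure equilibria survive changes of exits or dead ends. When it holds, independent pursuers following suitable shortest paths are exactly optimal. When it fails, dead ends can make deterministic pursuit arbitrarily poor. Persistence under larger capture radii forces the same closed-form value on any fixed instance.

One limitation is the team size in part 3 of Theorem 2. Capture is already guaranteed with $c(G)+q-1$ pursuers, and our proof uses one more. The borderline case includes two pursuers with $q=1$ on a graph of cop number two. Corollary 1 settles it when the radius may vary, but we leave it open at the single radius $r=1$.

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 1

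The quantity $d_q(P,v)$ changes by at most one when $v$ moves along an edge, or when all pursuers take one step. This has two consequences.

- The set $Z(s)$ is empty at capture states and contains $e$ at all other states. Hence $U=1$ at capture and $U=-1$ at escape.
- If $v\ne e$ is safe and the evader steps toward $v$, then $v$ remains safe whatever the pursuers do. Hence the evader cannot be captured on a shortest path to a safe node.

Below, $s=(P,e)$ is nonterminal and $s'=(P',e')$ is the next state.

*The evader's guarantee.* We show that $\gamma U(s')\le U(s)$ under $\nu$. If some exit is safe, the chosen exit remains safe and $K(s')\le K(s)-1$, which gives the inequality.

Otherwise $U(s)=\gamma^h$ with $h=H_r(s)\ge1$. The case $h=1$ follows from $U\le1$. If $h\ge2$, the target $v$ remains safe. This holds even when $v=e$, since then $d_q(P',e)\ge r+h-1>r$. Therefore $H_r(s')\ge h-1$, and $U(s')\le\gamma^{h-1}$.

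So $\gamma^tU(s_t)$ is nonincreasing. It equals the payoff at termination and tends to $0$ in infinite play. This proves the guarantee. Without exits it gives $\gamma^{D_r}\le\gamma^{H_r}$, which completes part 1.

*The pursuers' guarantee.* The right side of (1) is nondecreasing in $d(p,v)$. Taking $q$-th smallest values, we obtain under $\mu$
$$d_q(P',v)\le\max\{d_q(P,v)-1,\ d(e,v)+r-1\}.\tag{2}$$
If $v\in Z(s')$, then $d_q(P',v)>d(e',v)+r\ge d(e,v)+r-1$. By (2), $d_q(P',v)\le d_q(P,v)-1$, and hence $v\in Z(s)$.

If $s$ has no safe exit, then neither does $s'$, and $H_r(s')\le H_r(s)-1$. If $s$ has a safe exit, then either $U(s')>0$ or $K(s')\ge K(s)-1$. In all cases $\gamma U(s')\ge U(s)$, so $\mu$ guarantees at least $U(s)$. With part 1, this makes $(\mu,\nu)$ an equilibrium of value $U$.

Finally, induction on (2) gives
$$d_q(P_t,v)\le\max\{d_q(P_0,v)-t,\ d(e_t,v)+r\}.$$
Taking $v=e_t$ shows that capture occurs as soon as $d_q(P_0,e_t)\le t+r$. This inequality is necessary for any team to capture at step $t$. ∎

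### A.2 Proof of Lemma 1

*(a) implies (b).* The balls $N[y]$ with $y\in N[w]\cap B_k(u)$ all contain $w$, and each meets $B_{k-1}(u)$. A node common to these balls and $B_{k-1}(u)$ is a parent.

*(b) implies (c).* Call $d(p,w)$ the level of $w$. Let $w$ have level $k\ge2$, and let $z$ be its parent toward $p$. Then $z$ is adjacent to $w$ and has level $k-1$. We claim that
$$d(z,v)\le\max\{d(p,v)-1,\ d(w,v)\}\quad\text{for all }v.\tag{3}$$
Choose a shortest path $w=w_0,\dots,w_j=v$ with the least sum of levels. If every step increases the level, including the case $j=0$, then $d(p,v)=k+j$. Thus $d(z,v)\le j+1\le d(p,v)-1$.

Otherwise, let $w_i\to w_{i+1}$ be the first step that does not increase the level. If $i\ge1$, replacing $w_i$ by its parent gives a shortest path with a smaller sum. So $i=0$. Then $w_1\in N[z]$ and $d(z,v)\le j$, which proves (3).

Iterating (3) from $w=e$ shows that the output of Algorithm 1 satisfies (1) with $r=1$. To find a parent of $w$, mark $N[w]\cap B_k(p)$ and scan the adjacency lists of the neighbors of $w$ at level $k-1$. Each level is processed once, so the total time is $\mathcal O(|E|)$.

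*(c) implies (a).* Let the balls $B_{k_i}(v_i)$, $0\le i\le j$, intersect pairwise. By induction on $j$, some node $e$ lies in all those with $i\ge1$. Starting at $v_0$, make $k_0$ successive $1$-dominant moves with $e$ fixed. The final node $z$ lies in $B_{k_0}(v_0)$, and for $i\ge1$,
$$d(z,v_i)\le\max\{d(v_0,v_i)-k_0,\ d(e,v_i)\}\le k_i.$$

*Extensions.* It suffices to attach one leaf $x'$ at a node $x$. Let $r=\rho(G)$. We only need to consider pairs with $d(p,e)>r$.

- If $p,e\in\mathcal V$, use the dominant move in $G$. The inequality for $x'$ is the inequality for $x$ with $1$ added.
- If $e=x'$, use the dominant move for $(p,x)$. It satisfies (1) on $\mathcal V$. Since $d(p,x)\ge r$, it reduces the distance to $x$, and hence to $x'$.
- If $p=x'$, move to $x$. This reduces the distance to every node of $\mathcal V$, and $d(x,x')\le d(e,x')$. ∎

### A.3 Proof of Lemma 2

Assume that no configuration of type (A) exists. We construct one of type (B).

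**Step 1.** *If $k\ge1$, $y_1,y_2\in B_k(u)$ and $d(y_1,y_2)\le2$, then some $z\in B_{k-1}(u)$ has $y_1,y_2\in N[z]$.*

This is the pseudo-modularity condition of [13]. If both nodes lie in $N[u]$, take $z=u$. Otherwise, after decreasing $k$ and relabeling, assume $d(u,y_1)=k\ge2$. Let $e$ be a neighbor of $y_1$ with $d(u,e)=k-1$, and put $p=y_2$. If $d(p,e)\le1$, take $z=e$.

Otherwise let $X=\{u,y_1\}$. Clearly $e\notin X$ and $p\ne y_1$. Also $p\ne u$, since $p=u$ would give $k=2$ and $d(p,e)=1$.

Choose nodes $w_0,\dots,w_{k+2}$, with consecutive nodes equal or adjacent, such that $w_0=u$, $w_k=p$ and $w_{k+2}=y_1$. As in the path guarding strategy of [8], an informed pursuer can occupy
$$w_{1+\min\{k,\,d(u,e_t)\}}$$
at every step $t$. Indeed, the index starts at $k$ and changes by at most one per step. An evader at $u$ is captured from $w_1$, and an evader at $y_1$ is captured from $w_{k+1}$. So escape is prevented.

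Since (A) fails, some $p'\in N[p]$ has $d(p',u)\le k-1$ and $d(p',y_1)\le1$. Take $z=p'$.

**Step 2.** *If $Y\subseteq N(e)\cap B_2(p)$, then some $z\in N[p]$ has $Y\subseteq N[z]$.*

We may assume $Y\ne\emptyset$. If $d(p,e)\le1$, take $z=e$. Otherwise let $X=Y$, which contains neither $p$ nor $e$. An informed pursuer prevents escape by waiting at $p$ and moving into $N[x]$ when the evader moves to an exit $x$. Since (A) fails, the required node exists.

**Step 3.** *Let $\mathcal Y$ be a family of sets of diameter at most two that is closed under taking subsets. If the following statement holds for $k=2$, then it holds for every $k\ge1$:*
$$Y\in\mathcal Y,\ \ Y\subseteq B_k(u)\quad\Longrightarrow\quad Y\subseteq N[z]\ \text{ for some }z\in B_{k-1}(u).\tag{4}$$

For $k=1$, take $z=u$. For $k\ge2$, use induction on $|Y|$. Step 1 covers $|Y|\le2$.

If $|Y|\ge3$, choose distinct $y_1,y_2\in Y$. By induction there are $z_1,z_2\in B_{k-1}(u)$ with $Y\setminus\{y_i\}\subseteq N[z_i]$. A third element of $Y$ shows that $d(z_1,z_2)\le2$. Step 1 gives $p\in B_{k-2}(u)$ with $z_1,z_2\in N[p]$. Hence $Y\subseteq B_2(p)$, and the case $k=2$ supplies $z\in N[p]\subseteq B_{k-1}(u)$.

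**Step 4.** *An informed pursuer starting at any node $u$ can capture within $2n$ steps, without ever letting the evader stand uncaptured at $u$.*

We adapt the dismantling argument of [14] to open neighborhoods, which also appear in [15]. By Step 2, Step 3 applies to the family of all subsets of open neighborhoods. So for each $w\ne u$, with $k=d(u,w)$, there is a node $z(w)\in B_{k-1}(u)$ such that
$$N(w)\cap B_k(u)\subseteq N[z(w)].\tag{5}$$

List the nodes as $v_1=u,v_2,\dots,v_n$ in nondecreasing distance from $u$, and let $\mathcal V_j=\{v_1,\dots,v_j\}$. Define $\phi_j:\mathcal V_j\to\mathcal V_{j-1}$ by sending $v_j$ to $z(v_j)$ and fixing the other nodes. By (5), it sends adjacent nodes to equal or adjacent nodes.

Put $\pi_j=\phi_{j+1}\circ\dots\circ\phi_n$, with $\pi_n$ the identity, and call $\pi_j(e_t)$ the $j$-th shadow. Each shadow makes legal moves. Initially the pursuer stands on the first shadow, which is $u$.

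Suppose that the pursuer is within distance one of the $(j-1)$-th shadow. If the $j$-th shadow is not $v_j$, the two shadows coincide. Otherwise the $(j-1)$-th shadow is $z=z(v_j)$, and the pursuer moves to $z$.

- If the $j$-th shadow leaves $v_j$ in this step, it lands in $N[z]$ by (5).
- If it stays, the pursuer now stands on the $(j-1)$-th shadow and uses its information in the next step. If the $j$-th shadow then leaves $v_j$, the pursuer stays at $z$. If it stays again, the pursuer moves to a neighbor of $v_j$ closer to $u$, which lies in $N[z]$ by (5).

In at most two steps, the pursuer is within distance one of the $j$-th shadow. The $n$-th shadow is the evader, so capture takes at most $2n$ steps. At all times the pursuer is within distance one of some shadow. Since $\pi_j(u)=u$ for all $j$, an evader at $u$ is captured.

**Step 5.** *There is a nonterminal state from which an informed evader avoids capture forever.*

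Suppose first that every set of diameter at most two lies in a closed neighborhood. Applying this to $Y\cup\{u\}$ gives (4) with $k=2$ for all sets $Y$ of diameter at most two. Step 3, applied to $N[w]\cap B_k(u)$, then provides all parents. By Lemma 1, $G$ is Helly, a contradiction.

So there is an inclusion-minimal set $F$ of diameter at most two that lies in no closed neighborhood. Let $a\in F$, and let $z$ be any node with $F\setminus\{a\}\subseteq N[z]$. We claim that $z\in F$. Otherwise $F\setminus\{a\}\subseteq N(z)\cap B_2(a)$, and Step 2 gives $z'\in N[a]$ with $F\subseteq N[z']$, which is impossible.

By minimality, such a node exists for each $a$. Choose one and call it $\sigma(a)$. Then
$$N[\sigma(a)]\cap F=F\setminus\{a\},$$
so $\sigma:F\to F$ is injective and hence bijective. Any node $z$ with $F\setminus\{a\}\subseteq N[z]$ therefore equals some $\sigma(b)$, and the displayed identity forces $b=a$. Consequently, each $w\in F$ is the only node whose closed neighborhood contains $N[w]\cap F$.

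Suppose that the evader is at $w\in F$ and is not captured. The pursuer's next node $p'$ differs from $w$. An informed evader can thus move to a node of $N[w]\cap F$ outside $N[p']$, and it can repeat this forever.

Finally, choose $p\in F$, $e=\sigma(p)$ and $X=\{p\}$. This state is nonterminal because $p\notin N[e]$. Step 4 with $u=p$ gives (B). ∎

### A.4 Proof of Theorem 2

*Part 1.* Combine Lemma 1 and Theorem 1. The value and the evader's move require $m+1$ breadth-first searches and one selection among $m$ distances at each node. The pursuers' move requires $m$ calls to Algorithm 1.

*Part 2.* Take the configuration of Lemma 2. In case (A), the informed pursuer guarantees at least $0$. An informed evader sees $p'$ and steps toward an exit $x$ with $d(p',x)>d(e,x)$. This exit is then safe, so the payoff is at most $-\gamma^n$. In case (B), the informed pursuer guarantees at least $\gamma^{2n}$, and the informed evader guarantees at most $0$. Fact 1 applies in both cases.

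*Part 3.* Take $X,p,e$ from Lemma 2, and let $\ell\ge1$. The game now has no exits, and $X$ only marks where dead ends are attached.

- In case (A), attach a path of length $\ell$ at each node of $X$. Attach one further path, of length $n+1$, at some node of $X$, and call it the waiting path.
- In case (B), attach only a waiting path, of length $\ell+1$, at $p$.

Define $s$ by placing the evader at $e$, one *guard* at $p$, $q-1$ *followers* at $e$, and $m-q$ *reserves* at the tip of the waiting path. Capture requires the guard or a reserve to be within distance one of the evader. This is also sufficient if the followers always move to the evader's current node.

We first show that $D_1(s)\ge\ell$. In case (A), the guard's first move $p'$ lies in $G$, because $p\notin X$. The informed evader chooses $x\in X$ with $d(p',x)>d(e,x)$ and steps toward the tip of the length-$\ell$ path at $x$. The reserves began at distance at least $n+1\ge d(e,x)+2$ from $x$. The tip is therefore safe after this step, and the evader survives at least $\ell$ steps.

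In case (B), the informed evader avoids the guard inside $G$, treating a guard on the waiting path as if it stood at $p$. No reserve comes within distance one of $G$ before step $\ell$.

Next, informed pursuers can capture within a number $T$ of steps that does not depend on $\ell$. The guard uses the strategy of Lemma 2. The evader is then captured whenever it reaches $X$, so it cannot leave $G$. In case (B), we may take $T=2n$. In case (A), the $m-q\ge c(G)$ reserves enter $G$ after $n+1$ steps and play a winning strategy on $G$.

We now use the guessing argument of [4]. Ordinary pursuers guess the evader's next node uniformly from its closed neighborhood and follow the informed strategy. While all guesses are correct and play continues, the evader is in $\mathcal V\setminus X$ and has at most $n$ moves. So capture occurs within $T$ steps with probability at least $n^{-T}$. Payoffs are nonnegative, and hence $V^*(s)\ge(\gamma/n)^T$. It remains to choose $\ell$ with $\gamma^\ell\le\varepsilon(\gamma/n)^T$. ∎

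### A.5 Proof of Theorem 3

If $D_r=H_r$, the DP policy guarantees at least $\gamma^{H_r}$, and $\nu$ guarantees at most $\gamma^{H_r}$. They form a pure equilibrium.

For the converse, let $C_r=\{(P,e):d_q(P,e)\le r\}$. Define two monotone operators on sets of states:
$$\Phi W=\{(P,e):(P',e)\in W\text{ for some joint move }P\to P'\},$$
$$\Psi W=\{(P,e):(P,e')\in W\text{ for all }e'\in N[e]\}.$$
Moving all pursuers toward $e$ shows that $\Phi C_r=C_{r+1}$ and, since $r\ge1$, that $C_r\subseteq\Phi\Psi C_r$.

The sets $W_t=\{s:D_r(s)\le t\}$ satisfy $W_0=C_r$ and $W_{t+1}=C_r\cup\Phi\Psi W_t$. The inclusion above makes the union redundant, so $W_t=(\Phi\Psi)^tC_r$.

From $(\Psi\Phi)^tC_r$, informed pursuers capture within $t$ steps. From outside $W_t$, an informed evader survives $t$ steps. By Fact 1, a pure equilibrium at radius $r$ therefore implies
$$(\Psi\Phi)^tC_r\subseteq(\Phi\Psi)^tC_r\quad\text{for all }t.\tag{6}$$

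Assume (6) for every $r\ge r_0$. We prove by induction on $t$, simultaneously for all $r\ge r_0$, that
$$\Psi^tC_{r+t}\subseteq(\Phi\Psi)^tC_r.\tag{7}$$
The case $t=0$ is trivial. Using the induction hypothesis at radius $r+1$, then $C_{r+1}=\Phi C_r$, and then (6), we get
$$\Psi^{t+1}C_{r+t+1}\subseteq\Psi(\Phi\Psi)^tC_{r+1}=(\Psi\Phi)^{t+1}C_r\subseteq(\Phi\Psi)^{t+1}C_r.$$

Now let $t=H_r(s)$ and $v\in B_t(e)$. If $v$ is safe, then $d_q(P,v)\le r+t$ by the definition of $H_r$. Otherwise $d_q(P,v)\le d(e,v)+r\le r+t$. Thus $s\in\Psi^tC_{r+t}$, and (7) gives $D_r(s)\le H_r(s)$. Theorem 1 gives the reverse inequality. ∎

### A.6 Proof of Corollary 1

Sufficiency follows from Theorem 1 and Lemma 1. For necessity, put $r=r_0$ and suppose that $(p,e)$ has no $r$-dominant move. Then $d(p,e)>r$. Set
$$R_v=\max\{d(p,v),\ d(e,v)+r\},\qquad L=1+\max_vR_v.$$
At each $v\in\mathcal V$, attach a path of length $L-R_v$ with tip $v^*$. Attach also a waiting path of length $L+1$ at $p$. Define $s$ by placing the evader, guard, followers and reserves as in A.4. This state is nonterminal.

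Every node $y$ satisfies $d_q(P,y)\le\max\{d(e,y),d(p,y)\}$. So a safe node $y$ has
$$d(e,y)+r<d_q(P,y)\le d(p,y).$$
Such a node is not on the waiting path, and every node off that path is within distance $L$ of $p$. Hence $H_r(s)\le L-r$.

Now consider any first move of the team. If the guard moves to $p'\in\mathcal V$, the failure of (1) gives $v$ with $d(p',v)\ge R_v$. If it enters a dead end at $p$, take the node $v$ given by the move $p'=p$, noting that $v\ne p$. In both cases, the guard and all reserves are now at distance at least $L$ from $v^*$.

Since $1\le d(e,v^*)\le L-r$, the informed evader can step to distance at most $L-r-1$ from $v^*$. Then $v^*$ is safe at the new state $s'$, and $D_r(s')\ge H_r(s')\ge L-r$. Thus $D_r(s)\ge L-r+1>H_r(s)$. By Theorem 3, this extension has no pure equilibrium at some radius at least $r_0$. ∎

### A.7 Proof of Proposition 1

We reduce from Set Cover. Take a nonempty universe $\Omega$, a family $\mathcal S$ with union $\Omega$, and a budget $m\ge2$. Form a graph on $\Omega\cup\mathcal S\cup\{a,b\}$ as follows. Make $\mathcal S\cup\{b\}$ a clique, join $a$ to every set, and join each element to $b$ and to the sets containing it.

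This graph has diameter two, so informed pursuers always capture in one step. By Fact 1, a pure equilibrium requires $D_1\le1$ everywhere. Conversely, if $D_1\le1$, the DP policy and any deterministic stationary evader policy form one. Thus a pure equilibrium exists exactly when, from every nonterminal state, the pursuers can move so that their closed neighborhoods cover $N[e]$.

- If $e=a$, one pursuer moves to any set node and covers $N[e]$.
- If $e\in\Omega$, a pursuer at $a$ moves to a set containing $e$, or a pursuer elsewhere moves to $b$. Either move covers $N[e]$.
- If $e\in\mathcal S$, all pursuers stand on elements. One moves to $b$ and another to a set, which covers the whole graph.
- If $e=b$, all pursuers stand at $a$. They can cover $N[b]$ exactly when at most $m$ sets cover $\Omega$.

Hence a pure equilibrium exists if and only if the Set Cover instance is feasible. ∎
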